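# Entropy and Multi-Attribute ℓ-Diversity: Tight Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy ℓ-diversity and k-anonymity are both preserved when blocks are merged, so the same search procedures apply to both. We show that approximation guarantees do not carry over.

For every fixed integer ℓ ≥ 2 and every ε > 0, it is NP-hard to approximate within $n^{1-\varepsilon}$ the number of cells that must be suppressed to make an $n$-tuple table entropy ℓ-diverse. This holds with a single nonsensitive attribute, where ratio $n$ is trivial. If the output may fall short of the entropy threshold by η, a simple algorithm alters at most $O(\eta^{-1}\log(2/\eta))$ times as many tuples as the exact optimum. For $\eta=n^{-\gamma}$ with $0<\gamma\le1$, its exponent γ is optimal unless P = NP.

Finally, under multi-attribute ℓ-diversity with two sensitive attributes, it is NP-hard to tell a table that splits into diverse blocks of size at most $n^\varepsilon$ from one that does not split at all. All our lower bounds use sensitive domains that grow with the table.

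## 1. Introduction

A publisher of microdata wants to protect sensitive values while changing the table as little as possible. Machanavajjhala, Kifer, Gehrke and Venkitasubramaniam [10] proposed ℓ-diversity for this purpose. Their first instantiation, *entropy ℓ-diversity*, goes back to Ohrn and Ohno-Machado [12]. It asks that the sensitive attribute have entropy at least $\log\ell$ in every block of indistinguishable tuples. They showed that this condition survives the merging of blocks, so lattice searches for k-anonymity can be reused. They also suggested adapting suppression algorithms, and extended their definitions to several sensitive attributes.

For fixed k, minimum suppression under k-anonymity has a constant-factor approximation [1, 11]. Later theory of ℓ-diversity concentrated on the *frequency* variant, in which no value may fill more than a $1/\ell$ fraction of a block. There the number of altered tuples can be approximated within a factor ℓ [14]. For fixed ℓ, the earlier lower bounds we know of exclude only constant ratios [5]. One might therefore expect the original definitions to have good approximations too.

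### 1.1. Two Obstacles

**An Example.** Consider a block of flu patients together with $j$ patients who have $j$ different rare diseases. Figure 1 gives the largest number of flu patients for which the block is entropy 2-diverse.

| Patients with rare diseases | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Most flu patients allowed | 1 | 6 | 12 | 19 |

*Figure 1. Capacity of an entropy 2-diverse block*

Suppose one zip code has 18 flu patients and four patients with different rare diseases, and a second zip code has one flu patient. Two suppressed cells make this table 2-anonymous. The first zip code is already entropy 2-diverse. However, a partition into two or more diverse blocks accommodates at most $12+1$ flu patients, so all 23 zip code entries must be suppressed.

**Observation 1.** *A large entropy ℓ-diverse group may be unable to spare any small diverse piece.*

Such a group can give up a rare tuple only together with many common ones. Since tuples are indivisible, deciding which groups should do so turns out to encode exact cover.

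With two sensitive attributes, the definition in [10] requires each attribute to be diverse for every fixed value of the other. Moving one tuple can therefore force others to move, and these can force still more.

**Observation 2.** *Under multi-attribute ℓ-diversity, one placement can determine the placement of arbitrarily many tuples.*

### 1.2. Contributions and Paper Outline

Section 2 fixes notation. Section 3 proves that, for fixed ℓ, minimum suppression under entropy ℓ-diversity is NP-hard to approximate within $n^{1-\varepsilon}$. The proof also bounds what can be achieved when a small entropy shortfall is tolerated. Section 4 gives an algorithm with a matching exponent.

Section 5 treats two sensitive attributes, under both entropy and recursive diversity. There the $n^{1-\varepsilon}$ bound extends to average block size and discernibility, two of the utility measures used in [10], when the nonsensitive domain may be partitioned freely. Related work and open problems follow in Sections 6 and 7.

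## 2. Model and Notation

**Tables and releases.** A table $T$ has $n$ tuples, $d$ nonsensitive attributes and, until Section 5, one sensitive attribute. A *group* is a maximal set of tuples of $T$ that agree on all nonsensitive attributes.

A *release* replaces some nonsensitive cells by a new symbol $*$. Its *blocks* are the maximal sets of tuples with identical nonsensitive entries after the replacement. Its *cost* is the number of altered tuples, which for $d=1$ is the number of stars. As in [5, 9, 14], all tuples are published and every block must be diverse, including the fully starred one.

Throughout, ℓ ≥ 2 is an integer and logarithms are natural. A block is *η-nearly diverse* if its sensitive attribute has entropy at least $\log\ell-\eta$, and *diverse* if this holds with $\eta=0$. A release has either property if all its blocks do. OPT is the least cost of a diverse release.

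**Surplus.** We identify a set of tuples with its vector of sensitive-value counts. Let $\psi(t)=t\log t$, with $\psi(0)=0$. The *surplus* of a nonnegative real vector $x$ with coordinate sum $|x|$ is

$$F(x)=\psi(|x|)-\sum_s\psi(x_s)-|x|\log\ell .$$

This is $|x|$ times the excess of the entropy over $\log \ell$, so $x$ is η-nearly diverse exactly when $F(x)\ge-\eta|x|$. We have $F(\theta x)=\theta F(x)$ and $F(x)\ge-|x|\log\ell$. If $x$ has at most ℓ nonzero coordinates, then $F(x)\le0$. For a set of tuples, $e^{F(x)}$ is a rational number of polynomial length, so surpluses can be compared exactly.

For $0\le t\le M$, put $\Lambda(t,M)=t\log(eM/t)$, with $\Lambda(0,M)=0$. This function is nondecreasing in both arguments, and $\Lambda(t,M)/M$ is nonincreasing in $M$.

**Lemma 2.1.**

*(a) For nonnegative $x$ and $z$, we have $0\le F(x+z)-F(x)-F(z)\le\Lambda(|x|,|x+z|)$.*

*(b) Let $0\le x\le G$. Give each value $s$ occurring in $G$ the weight $w_s=\log\frac{|G|}{\ell G_s}$. Then*

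$$F(G)-w\cdot x-\sum_s \frac{x_s^2}{G_s}\;\le\;F(G-x)\;\le\;F(G)-w\cdot x .$$

*Proof.* (a) The middle expression is $|x+z|$ times the mutual information between the value of a random tuple and the part, $x$ or $z$, containing it. It is therefore nonnegative and at most $|x|\log\frac{|x+z|}{|x|}+|z|\log\frac{|x+z|}{|z|}$. The last term is at most $|x|$.

(b) Gibbs' inequality gives $F(G-x)\le w\cdot(G-x)$, and $w\cdot G=F(G)$. For the lower bound, combine

$$\psi(|G|-|x|)\ge\psi(|G|)-|x|(1+\log|G|)$$

with

$$\psi(G_s-x_s)\le\psi(G_s)-x_s(1+\log G_s)+x_s^2/G_s .$$

These follow from the convexity of ψ and from $\log(1-t)\le-t$, respectively. □

The first inequality in (a) is the monotonicity argument of [10]. It shows that a diverse release exists if and only if $F(T)\ge0$.

## 3. Hardness of Entropy ℓ-Diversity

**Theorem 3.1.** *Fix ℓ ≥ 2, $\gamma\in(0,1]$ and $\varepsilon\in(0,\gamma/2)$. For tables with one nonsensitive attribute and an unrestricted sensitive domain, it is NP-hard to distinguish the following cases.*

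- *Yes: $\mathrm{OPT}\le n^\varepsilon$.*
- *No: every $n^{-\gamma}$-nearly diverse release costs more than $n^{\gamma-\varepsilon}$.*

Feasibility can be tested in polynomial time, so taking $\gamma=1$ gives the following.

**Corollary 3.1.** *For fixed ℓ ≥ 2 and ε > 0, it is NP-hard to approximate OPT within $n^{1-\varepsilon}$ on such tables.*

The exponent is optimal. Publishing $T$ unchanged when all its groups are diverse, and suppressing everything otherwise, has ratio at most $n$.

### 3.1. The Construction

We reduce from Exact Cover by 3-Sets [6]. An instance is a set of *items*, whose size is divisible by 3, and a family of triples of items. The question is whether some of the triples partition the items.

Replace the instance by 109 disjoint copies of itself. Let $U$ be the resulting item set and $q=|U|$. We may assume that $q$ is large in terms of ℓ, γ and ε. In this section and Appendix A, asymptotic notation refers to $q\to\infty$.

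Choose a constant integer $B\ge\max(13/\gamma,\,6/\varepsilon)$, and put

$$b=\lfloor\gamma B\rfloor-3\ge10,\qquad M=q^b .$$

Let ρ be the least member of $\{4/3,\,7/3,\,10/3,\dots\}$ for which

$$\tau:=\frac{\ell^{1+\rho}\rho^\rho}{(1+\rho)^{1+\rho}}\ge2q+8 .$$

Since τ is within a factor $e$ of $\ell^{1+\rho}/(1+\rho)$, we have $\tau=\Theta(q)$, $\rho=\Theta(\log q)$ and $\ell^\rho=O(q\log q)$. Let $K$ be the least multiple of 3 with $K\ge\tau$, and let $f=K-q$. Then $f\ge q+8$, and $\rho f$ is an integer.

The sensitive values are a *common* value 0, the items, and further values that occur only once in the table. Each triple is represented by a group of the following kind.

**Lemma 3.1 (Gadget).** *In time polynomial in $M$ one can construct a group $G$ of $M$ tuples with the following properties. It consists of $h\ge3M/4$ common tuples, at least $q$ tuples of each of three given items, and "filler" tuples whose values occur only once. With $u=\log(\ell h/M)$,*

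$$u/10\le F(G)\le u/5,\qquad \rho u\le w_s\le(\rho+\tfrac1{50})u\quad\text{for each of the three items } s.$$

The proof is in Appendix A. Note that $\log(3/2)\le u\le\log\ell$. The common value has weight $-u$, and each filler has weight $\log(M/\ell)$.

The table has two parts.

- There are $q^{B-b}\ge q^3$ gadgets, each with its own nonsensitive value. Every triple receives at least one gadget, and triples are repeated as needed.
- There are $(1+\rho)f$ *seed* tuples, each alone in its group. Of these, $\rho f$ are common and $f$ have values that occur nowhere else.

Thus $q^B\le n\le2q^B$. With $\eta=n^{-\gamma}$ we have $\eta M\le q^{-3}$.

The next lemma says that each item taken from a gadget brings ρ common tuples with it. Since ρ has fractional part 1/3, rounding wastes nothing only if items are taken in threes. Put $P=\log(M/\ell)/\log\ell-1$.

**Lemma 3.2.**

*(a) A gadget stays diverse when one tuple of each of its items and $3\rho$ common tuples are removed.*

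*(b) Suppose that removing $x_0$ common tuples, $p$ item tuples and φ fillers from a gadget leaves surplus at least $-1/25$. Then*

$$x_0\ge\rho p+P\varphi+\tfrac13\,\mathbf 1[3\nmid p].$$

*Proof.* (a) Here $w\cdot x\le3u/50$ and $\sum_s x_s^2/G_s=o(1)$. By Lemma 2.1(b), the remaining surplus is at least $u/25-o(1)>0$.

(b) Since $u/10>1/25$, Lemma 2.1(b) gives

$$-u/10\le u/5+ux_0-\rho up-\varphi\log(M/\ell).$$

Hence $x_0\ge\rho p+(P+1)\varphi-3/10$, which proves the claim when $\varphi\ge1$. When $\varphi=0$, the number $x_0-\rho p$ is a multiple of $1/3$ that exceeds $-1/3$. It is therefore nonnegative, and it is nonzero if $3\nmid p$. □

### 3.2. Proof of Theorem 3.1

Let $y$ be any set of $N$ tuples of the table, of which $y_0$ are common and $R=N-y_0$ are not. Gibbs' inequality gives

$$\psi(N)-\psi(y_0)-\psi(R)\le y_0\log\frac{1+\rho}{\rho}+R\log(1+\rho),$$

with equality if $y_0=\rho R$. Put $u_0=\log\frac{\ell\rho}{1+\rho}$, so that $\log\tau=\rho u_0-\log\frac{1+\rho}{\ell}$. Values other than 0 and the items occur at most once, so

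$$F(y)\le-u_0(y_0-\rho R)+R\log\frac R\tau-\sum_{s\in U}\psi(y_s),\tag{1}$$

again with equality if $y_0=\rho R$.

**An exact cover gives a cheap release.** Suppress all seeds. For each triple of the cover, suppress the tuples described in Lemma 3.2(a) in one of its gadgets. All gadgets remain diverse.

The starred block consists of $\rho K$ common tuples and $K$ tuples with distinct other values. By the equality case of (1), its surplus is $K\log(K/\tau)\ge0$. The cost is $(1+\rho)K\le q^2\le n^\varepsilon$.

**A cheap release gives an exact cover.** Consider an η-nearly diverse release of cost

$$N\le n^{\gamma-\varepsilon}\le 2q^{\gamma B-6}\le q^{b-1}.$$

Let $y$ be its starred block. It contains every seed, because a block of one tuple has entropy 0. Also $F(y)\ge-\eta N\ge-1$.

Let $y$ contain $p$ item tuples and φ fillers in total, so that $R=f+p+\varphi$. Let $a$ count the gadgets whose number of suppressed item tuples is not divisible by 3. Let $a'$ count the items $s$ with $y_s\ne1$. We will show that $a+a'\le108$.

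What remains of each gadget has surplus at least $-\eta M\ge-1/25$. Summing Lemma 3.2(b) over the gadgets and adding the seeds gives

$$y_0-\rho R\ge(P-\rho)\varphi+a/3 .\tag{2}$$

*Step 1: fillers do not help.* Put $R_0=f+p$. The derivative of $t\log(t/\tau)$ is $\log(et/\tau)$, so

$$R\log(R/\tau)\le R_0\log(R_0/\tau)+\varphi\log(eN/\tau).$$

Substitute this and (2) into (1). The coefficient of φ is

$$-u_0P+\log\frac{1+\rho}{\ell}+1+\log N .$$

Since $u_0\to\log\ell$, we have $u_0P=(b-o(1))\log q$. On the other hand, $\log N\le(b-1)\log q$ and $\log(1+\rho)=O(\log\log q)$. The coefficient is therefore negative. As $u_0\ge1/4$, we obtain

$$F(y)\le-\frac a{12}+R_0\log\frac{R_0}\tau-\sum_{s\in U}\psi(y_s).\tag{3}$$

*Step 2: almost every item is used exactly once.* Let $V$ consist of the $q$ items and the $f$ non-common seed values, so $|V|=K$. Each seed value in $V$ has $y_s=1$, and the mean of $y_s$ over $V$ is $\lambda=R_0/K$. Then

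$$\begin{aligned}
R_0\log\frac{R_0}\tau-\sum_{s\in U}\psi(y_s)
&=\lambda K\log\frac K\tau-\sum_{s\in V}\Big(y_s\log\frac{y_s}\lambda-y_s+\lambda\Big)\\
&\le4\lambda-\sum_{s\in V}\big(\sqrt{y_s}-\sqrt\lambda\big)^2 .
\end{aligned}$$

Here we used $K\log(K/\tau)\le3K/\tau\le4$. We also used $y_s\log(y_s/\lambda)\ge2y_s-2\sqrt{y_s\lambda}$, which follows from $\log t\ge1-1/t$.

Since $f\ge q+8$, we can pair each item with its own seed value and have eight seed values left over. The pair containing item $s$ contributes

$$\big(\sqrt{y_s}-\sqrt\lambda\big)^2+\big(1-\sqrt\lambda\big)^2\ge\tfrac12\big(\sqrt{y_s}-1\big)^2$$

to the sum of squares. If $y_s\ne1$, this is at least $(\sqrt2-1)^2/2>1/12$. The eight leftover values contribute $8(1-\sqrt\lambda)^2\ge4\lambda-8$. So (3) yields

$$-1\le F(y)\le8-\frac{a+a'}{12},$$

that is, $a+a'\le108$.

Consequently, one of the 109 copies has no gadget counted by $a$ and no item counted by $a'$. In that copy each item is suppressed exactly once, and each gadget supplies either none of its items or all three. The gadgets that supply items form an exact cover. □

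## 4. A Matching Algorithm

We now allow the output to be η-nearly diverse, while still comparing its cost with the exact optimum.

**Theorem 4.1.** *There is a polynomial-time algorithm that, given ℓ ≥ 2, a rational $\eta\in(0,1]$ and a table with $F(T)\ge0$, returns an η-nearly diverse release of cost*

$$O\!\left(\frac{\ell\log\ell}{\eta}\,\log\frac\ell\eta\right)\cdot\mathrm{OPT}.$$

*The number of nonsensitive attributes and the sensitive domain are arbitrary.*

We begin with a lower bound on OPT. For each group $G$, let $D_G$ be the least nonnegative integer with $F(G)\ge-D_G\log2$, and let $D=\sum_GD_G$. If a diverse release alters the subset $x$ of $G$, then $G-x$ is a block or is empty. Hence $F(G)\ge F(G-x)+F(x)\ge-|x|\log\ell$, and summing over groups gives

$$D\le\lceil\log_2\ell\rceil\cdot\mathrm{OPT}.\tag{4}$$

By Lemma 2.1(a), every union of groups has surplus at least $-D$.

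If $D=0$, we publish $T$ unchanged. Otherwise put $t=(\ell+1)D$, and choose a positive integer $\mu=O(\eta^{-1}\log(\ell/\eta))$ with

$$\eta\mu/2\ge4+2\log(e\ell\mu).\tag{5}$$

The next lemma shows that a tolerance removes the obstacle of Observation 1.

**Lemma 4.1.** *Let $G$ have $M\ge\mu t$ tuples and $F(G)\ge-D$. One can find in polynomial time a subset $x$ of $G$ with $|x|\le\mu t$ such that $F(x)+\eta|x|\ge D$ and $G-x$ is η-nearly diverse.*

*Proof.* A set of $\ell+1$ tuples with distinct values has surplus $\sigma=(\ell+1)\log(1+1/\ell)\in[1,3/2]$. Greedily extract disjoint such sets from $G$, stopping after $D$ sets or when none remains. Let $E$ be their union, so $|E|\le t$.

*Case 1: $F(E)\ge\sigma D$.* Build $x$ by adding tuples of $E$ one at a time until the surplus first reaches $\sigma D$. By Lemma 2.1(a), one tuple raises the surplus by at most $\log(et)\le t$. So $D\le F(x)\le2t$. The same lemma and (5) give

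$$F(G-x)\ge-3t-\Lambda(t,M)\ge-\frac{3+\log(e\mu)}{\mu}\,M\ge-\frac{\eta M}2\ge-\eta|G-x| .$$

*Case 2: $F(E)<\sigma D$.* By Lemma 2.1(a), fewer than $D$ sets were extracted, so $A=G-E$ has at most ℓ distinct values. The same lemma gives

$$F(A)\ge-D-\sigma D-\Lambda(t,M)\ge-t-\Lambda(t,M).$$

Put $\theta=\mu t/(2M)\le1/2$. Let $x$ be $\theta A$ rounded down in each coordinate, and let $r=\theta A-x$. Then $|r|\le\ell\le t$ and $F(r)\le0$, so

$$F(x)\ge\theta F(A)-\Lambda(t,\mu t)\ge-t\,(1+2\log(e\mu)).$$

Also $\mu t/2-2t\le|x|\le\mu t/2$. By (5), $F(x)+\eta|x|\ge t\ge D$.

Finally, $G-x=(1-\theta)G+(\theta E+r)$, and the second summand has size at most $2t$. Therefore

$$F(G-x)\ge-D-2t\log\ell\ge-\eta\mu t/2\ge-\eta|G-x| .\qquad\square$$

**Algorithm 1.**

1. Let $Y$ be the union of the groups with $|G|<D_G/\eta$.
2. While $|Y|<D/\eta$ and some group outside $Y$ has fewer than $\mu t$ tuples, add that group to $Y$.
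3. If $|Y|<D/\eta$ and $Y\ne T$, apply Lemma 4.1 to a group outside $Y$ and add the resulting subset $x$ to $Y$.
4. Suppress all nonsensitive cells of the tuples in $Y$.

*Proof of Theorem 4.1.* An untouched group has $F(G)\ge-D_G\ge-\eta|G|$. The remainder of a group used in line 3 is η-nearly diverse by Lemma 4.1.

For the starred block, consider $Y$ after line 2. If $|Y|\ge D/\eta$, then $F(Y)\ge-D\ge-\eta|Y|$. If $Y=T$, then $F(Y)\ge0$. Otherwise line 3 runs, and $F(Y+x)\ge-D+F(x)\ge-\eta|x|$. In each case the starred block is η-nearly diverse.

The cost is at most $D/\eta+\mu(\ell+1)D$, and (4) completes the proof. □

Theorems 3.1 and 4.1 together determine how tolerance trades against approximation.

**Corollary 4.1.** *Fix ℓ ≥ 2 and $\gamma\in(0,1]$, and let the sensitive domain be unrestricted. An $n^{-\gamma}$-nearly diverse release of cost $O(n^\gamma\log n)\cdot\mathrm{OPT}$ can be found in polynomial time. For every ε > 0, finding one of cost at most $n^{\gamma-\varepsilon}\cdot\mathrm{OPT}$ is NP-hard.*

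## 5. Multiple Sensitive Attributes

Now suppose there are two sensitive attributes. Fix one of two single-attribute criteria:

- entropy ℓ-diversity; or
- recursive $(c,\ell)$-diversity with $c>0$, which requires the sorted counts $r_1\ge r_2\ge\cdots$ to satisfy $r_1<c(r_\ell+r_{\ell+1}+\cdots)$.

Following [10, Definition 4.6], call a set of tuples *diverse* if, whenever we fix a value of one sensitive attribute that occurs in the set, the other attribute meets the criterion.

Put $\kappa=\ell$ in the entropy case and $\kappa=\ell+\lfloor1/c\rfloor$ in the recursive case. A nonempty list of distinct values meets the criterion exactly when its length is at least κ.

**Theorem 5.1.** *Fix either criterion, with ℓ ≥ 2, and fix $\varepsilon,\delta\in(0,1)$. For diverse tables with two sensitive attributes over unrestricted domains, it is NP-hard to distinguish the following cases.*

- *Yes: $T$ can be partitioned into diverse sets of at most $n^\varepsilon$ tuples each.*
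- *No: $T$ cannot be partitioned into two or more nonempty diverse sets. Moreover, if κ ≥ 3, then in every family of disjoint diverse subsets of $T$, the sets other than the largest contain at most $\delta n$ tuples in total.*

### 5.1. Clusters and Rules

View each tuple as an edge between its two sensitive values. Our tables will be simple bipartite graphs, so a set of edges is diverse exactly when it gives every vertex degree 0 or at least κ.

Let $\Delta=\max(\kappa,3)$, so that $\kappa\le\Delta<2\kappa$. A *cluster* of even width $w\ge2\Delta$ has vertices $a_i,b_i$ for $i\in\mathbb Z_w$, and edges $a_ib_{i+j}$ for $0\le j<\Delta$. The vertices $a_i$ with $i$ odd are *ports*, and all other vertices are *private*. The private vertices induce a connected graph, and every edge has a private endpoint.

For distinct clusters $Z,X_1,\dots,X_p$ with $p\ge1$, the *rule* $Z\Rightarrow X_1\vee\dots\vee X_p$ says that a set containing $Z$ must contain some $X_i$. To install it, split an unused port of $Z$ into Δ vertices of degree one. Identify each of these with one previously unused port from each of $X_1,\dots,X_p$. The graph remains simple and bipartite, with minimum degree at least κ.

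**Lemma 5.1.** *Consider a table built from clusters and rules.*

*(a) In a partition into diverse sets, every set is a union of clusters. If κ ≥ 3, every diverse subset is a union of clusters.*

*(b) A union of clusters is diverse if and only if it obeys all rules.*

*Proof.* (a) A private vertex has degree $\Delta<2\kappa$, so a partition into diverse sets keeps all its edges together. If κ ≥ 3, then $\Delta=\kappa$, so any diverse set containing one of its edges contains them all. In both cases, connectivity spreads this through the cluster.

(b) Only the identified vertices need checking. At such a vertex, $Z$ contributes one edge and each $X_i$ contributes $\Delta\ge\kappa$ edges. The degree lies strictly between 0 and κ exactly when $Z$ is present and every $X_i$ is absent. □

### 5.2. Proof of Theorem 5.1

We use a standard consequence of explicit expanders and the expander mixing lemma [8]. For every α > 0 there are a constant $r$ and an algorithm with the following property. Given $m_0$, it outputs, in time polynomial in $m_0$, a connected graph Γ of maximum degree at most $r$ on $m\ge m_0$ vertices, in which any two disjoint sets of at least $\alpha m$ vertices are joined by an edge.

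We reduce from 3-SAT. Let $s$ be the number of variables plus the number of clauses, which we may assume is large. Put $W=2s^3$, $\alpha=\delta/4$ and $m_0=(2\Delta W)^{\lceil1/\varepsilon\rceil}$. Construct Γ and orient its edges arbitrarily.

For each vertex $i$, create an *anchor* cluster $A_i$ of width $W$. For each edge $i\to j$ and each literal $z$, create a cluster $X_z^{ij}$ of width $2(\Delta s+1)$. On that edge, install the rules

- $A_i\Rightarrow\bigvee_{z\in C}X_z^{ij}$ for each clause $C$;
- $A_j\Rightarrow X_v^{ij}\vee X_{\neg v}^{ij}$ for each variable $v$;
- $X_z^{ij}\Rightarrow A_i\vee A_j$ for each literal $z$.

An anchor needs $O(s)$ ports and a literal cluster needs at most $\Delta s+1$, so there are enough. The literal clusters on the edges at any one vertex contain $O(s^2)=o(W)$ tuples. In particular, all literal clusters together contain $o(n)$ tuples.

**The formula is satisfiable.** Fix a satisfying assignment. On each edge $i\to j$, place the clusters of true literals with $A_i$ and those of false literals with $A_j$. Each of the resulting $m$ sets obeys all rules and has at most $2\Delta W\le m^\varepsilon\le n^\varepsilon$ tuples.

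**The formula is unsatisfiable.** Consider disjoint diverse sets that are unions of clusters. Suppose that $A_i$ and $A_j$ lie in different sets, for some edge $i\to j$. The literals of this edge that lie with $A_i$ meet every clause. They include no complementary pair, since one member of each pair lies with $A_j$. They would thus extend to a satisfying assignment. Hence adjacent anchors never lie in different sets.

In a partition, Lemma 5.1(a) and the connectivity of Γ now put all anchors in one set. The third kind of rule puts all literal clusters there too.

If κ ≥ 3, Lemma 5.1(a) applies to any family of disjoint diverse sets. The anchors that the family covers fall into classes with no edges between them.

- If one class has at least $\alpha m$ anchors, the others have fewer than $\alpha m$ in total.
- Otherwise the classes have fewer than $3\alpha m$ anchors in total. If not, they could be divided into two collections of at least $\alpha m$ anchors each.

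Either way, all sets but one together contain at most $3\alpha n+o(n)\le\delta n$ tuples. □

### 5.3. Consequences for Utility

A *domain generalization* partitions the nonsensitive domain and replaces each value by its part. The *discernibility* of the result is the sum of the squared block sizes, plus $n$ for each deleted tuple if deletion is allowed [2, 10].

**Corollary 5.1.** *In the setting of Theorem 5.1, the following are NP-hard to approximate within $n^{1-\varepsilon}$, for every ε > 0.*

*(a) The minimum average block size, and the minimum discernibility, over all domain generalizations of one nonsensitive attribute.*

*(b) If κ ≥ 3, the same minimum discernibility when tuples may also be deleted.*

*(c) The minimum number of suppressed cells, with one binary nonsensitive attribute.*

*Proof.* (a) Give all tuples distinct nonsensitive values, so that every partition of $T$ is a domain generalization. The two measures are at most $n^\varepsilon$ and $n^{1+\varepsilon}$ in the Yes case. They equal $n$ and $n^2$ in the No case.

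(b) Take $\delta=1/4$. In the No case, if the largest block has $\beta n$ tuples, the discernibility is at least $(\beta^2+1-\beta-\delta)n^2\ge n^2/2$.

(c) Use the construction with Γ a single edge $1\to2$, and widen $A_2$ until $n^\varepsilon\ge2\Delta W$. Give $A_1$ the nonsensitive value 1 and all other tuples the value 0. If the formula is satisfiable, suppressing $A_1$ and the clusters of true literals costs at most $n^\varepsilon$. Otherwise a diverse release has only one block, so all $n$ cells are suppressed.

In each part ε is arbitrary, so constant factors are absorbed. □

## 6. Related Work

**k-Anonymity.** Meyerson and Williams [11] proved that minimum suppression is NP-hard and gave an $O(k\log k)$-approximation for constant $k$. The ratio was improved to $O(k)$ [1] and, for constant $k$, to $O(\log k)$ [7, 13]. Hardness of k-anonymity transfers to entropy diversity by making all sensitive values distinct. In view of these algorithms, that route yields only constant gaps for fixed ℓ.

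**Frequency ℓ-diversity.** The closest work is by Xiao, Yi and Tao [14]. They proved NP-hardness for ℓ ≥ 3 and gave ratios ℓ for altered tuples and $\ell d$ for stars. Algorithm 1 follows their plan of collecting altered tuples in a single residual set. Dondi, Mauri and Zoppis [5] proved an $\Omega(\log\ell)$ lower bound for approximating the number of stars, and APX-hardness with three attributes. Liang and Yuan [9] solved frequency 2-diversity exactly in polynomial time. Corollary 3.1 puts entropy 2-diversity at the opposite extreme.

Reductions from matching and exact cover are customary in this area [11, 14], with the instance encoded in the nonsensitive columns. Ours is encoded in the sensitive counts, and the gap comes from gadgets that cannot spare small diverse pieces.

**Several sensitive attributes.** Blocki and Williams [3] proved that exact optimization is NP-hard with three sensitive attributes, under a simplified definition of diversity. Section 5 uses the definition of [10]. Splitting a table built from rules amounts to finding a nonconstant solution of a Boolean constraint system, a type of problem studied by Creignou and Hébrard [4]. Using expanders to make such a reduction withstand deletions is a standard technique.

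## 7. Conclusions and Future Work

Monotonicity makes the lattice search of [10] correct, and our results do not affect that search over a small prescribed lattice. It does not yield approximation algorithms once cells can be suppressed individually. With one nonsensitive attribute and unrestricted sensitive domains, the trivial algorithm has the best possible exponent for both entropy and multi-attribute ℓ-diversity, unless P = NP. For one sensitive attribute and fixed ℓ, any fixed entropy tolerance restores a constant ratio.

The growing sensitive domain in Theorem 3.1 is necessary unless P = NP. With $m$ sensitive values, OPT can be computed in time $n^{O(m)}$ by scanning the groups and recording the attainable count vectors of the starred block (compare [5]).

Two questions remain open. One is the approximability of recursive $(c,\ell)$-diversity with a single sensitive attribute. The other is whether multi-attribute ℓ-diversity has a relaxation that works as well as the tolerance in Theorem 4.1.

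## References

[1] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for k-anonymity. *Journal of Privacy Technology*, 2005.

[2] R. J. Bayardo and R. Agrawal. Data privacy through optimal k-anonymization. In *ICDE*, 2005.

[3] J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. In *ICALP*, 2010. arXiv:1004.3811.

[4] N. Creignou and J.-J. Hébrard. On generating all solutions of generalized satisfiability problems. *RAIRO Theoretical Informatics and Applications*, 31, 1997.

[5] R. Dondi, G. Mauri, and I. Zoppis. The l-diversity problem: Tractability and approximability. *Theoretical Computer Science*, 511, 2013.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] A. Gionis and T. Tassa. k-Anonymization with minimal loss of information. In *ESA*, 2007.

[8] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

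[9] H. Liang and H. Yuan. On the complexity of t-closeness anonymization and related problems. arXiv:1301.1751, 2013.

[10] A. Machanavajjhala, D. Kifer, J. Gehrke, and M. Venkitasubramaniam. ℓ-Diversity: Privacy beyond k-anonymity. *ACM TKDD*, 1(1), 2007.

[11] A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

[12] A. Ohrn and L. Ohno-Machado. Using Boolean reasoning to anonymize databases. *Artificial Intelligence in Medicine*, 15(3), 1999.

[13] H. Park and K. Shim. Approximate algorithms for k-anonymity. In *SIGMOD*, 2007.

[14] X. Xiao, K. Yi, and Y. Tao. The hardness and approximation algorithms for l-diversity. In *EDBT*, 2010. arXiv:0912.5426.

## A. Construction of the Gadget

We prove Lemma 3.1 by adjusting the surplus in two stages.

**Coarse adjustment.** Put $\rho'=\rho+1/100$ and $h_0=\lceil3M/4\rceil$. For integers $h_0\le h\le M$, define

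$$u(h)=\log\frac{\ell h}M,\qquad c(h)=\Big\lfloor\frac M\ell\,e^{-\rho'u(h)}\Big\rfloor,\qquad\varphi(h)=M-h-3c(h).$$

The function $c(h)$ is nonincreasing. Since $\log(3/2)\le u(h)\le\log\ell$ and $\ell^\rho=O(q\log q)$,

$$q^8\le M/q^2\le c(h)\le(2/3)^\rho M=o(M).$$

When $\varphi(h)\ge0$, let $G_h$ have $h$ common tuples, $c(h)$ tuples of each item, and $\varphi(h)$ fillers.

At the start, $\varphi(h_0)\ge M/5$, so

$$F(G_{h_0})\ge\tfrac M5\log M-M\log\ell>u(h_0)/10 .$$

Each increment of $h$ lowers φ by at most 1, and $\varphi(M)<0$. Hence there is a first $h_1$ with $\varphi(h_1)=0$, and φ is positive before it. The group $G_{h_1}$ has four values, one of which has frequency $1-o(1)$. Its entropy is $o(1)$, so its surplus is negative.

There is therefore an $h\in[h_0,h_1)$ with $F(G_h)\ge u(h)/10$ and $F(G_{h+1})<u(h+1)/10$. Because $c(h+1)\le c(h)$,

$$F(G_h)-F(G_{h+1})\le\psi(h+1)-\psi(h)\le1+\log M .$$

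Fix this $h$, and write $u=u(h)$ and $c=c(h)$. Then $u/10\le F(G_h)\le2\log M$.

**Fine adjustment.** Replace the item counts $(c,c,c)$ by $(c+j,\,c-j,\,c)$. This lowers the surplus by

$$\psi(c+j)+\psi(c-j)-2\psi(c)\ge j^2/c .$$

At $J=\lceil\sqrt{2c\log M}\,\rceil=o(c)$, the surplus is thus at most 0. Each step from $j$ to $j+1\le J$ lowers it by at most $\log\frac{c+J}{c-J}=o(1)$, which is less than $u/10$. The first $j\ge0$ with surplus at most $u/5$ therefore has surplus at least $u/10$.

For this $j$, each item count is $(1+o(1))\frac M\ell e^{-\rho'u}\ge q$. Each item weight is then $\rho'u+o(1)$, which lies between $\rho u$ and $(\rho+\frac1{50})u$.

**Running time.** We examine $O(M)$ candidates. Each surplus test compares $e^{10F}$ with $\ell h/M$ or its square, and these are rational numbers of length polynomial in $M$. Since $300\rho'$ is an integer, $c(h)$ is the integer part of the 300th root of a rational number, and binary search finds it exactly. □
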